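\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\CNOT}{\mathrm{CNOT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\infl}{\mathrm{infl}}

\title{Sharper tradeoffs for encoded CNOT gates, without linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing on encoded data requires a code whose message bits can be acted on individually.
Krishna and Z\'emor showed that this is costly.
If each message bit of a binary linear code of distance $d$ controls some encoded $\CNOT$ gate of constant depth $\ell$, then the rate is $O(d^{-1/q})$, where $q=2^\ell$.
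We remove the linearity assumption and increase the exponent.
Under the same assumption on the gates, every binary code has rate $O(d^{-4/(3q)}\log d)$.
The exponent rises to $2/q$ if the code is linear, or if a single bit can be targeted by all the others, as happens when every $\CNOT$ is available.
For reversible gadgets that restore their ancillas, we obtain an exponent of order $2^{-\ell/2}$.
For $\ell\ge3$, an exponent above $2/(q-2)$ for unrestricted gadgets would improve the known lower bounds for locally decodable codes.
The proof combines the sparsification procedure for CNF formulas with a quantum random access code.
\end{abstract}

\section{Introduction}

A fault-tolerant circuit keeps its data in an error correcting code and replaces each gate by a gadget that acts on codewords \cite{vN56,Spi96}.
Its width is governed by the rate of the code, its robustness by the distance, and its running time by the depth of the gadgets.
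Krishna and Z\'emor \cite{KZ25} proved that these three quantities are in conflict for linear codes: constant-depth gadgets for targeted $\CNOT$ gates force the rate to vanish as the distance grows.
They extract from each gadget many small, disjoint sets of positions that determine the control bit, and then apply the bound of Katz and Trevisan \cite{KT00} for locally decodable codes.

\textbf{Main question:} How fast must the rate vanish, and can a non-linear code do better?
Linearity enters \cite{KZ25} at a basic level.
Flipping a message bit of a linear code always changes the same positions of the codeword, so one knows where to look for the effect of a gadget.
In a general code these positions move with the message, and they may be a tiny fraction of the block.

\textbf{Our main result: A stronger bound that holds for all binary codes.}
We show that every binary code with the gadgets required in \cite{KZ25} obeys a rate bound that is polynomially stronger in the distance than the bound known for linear codes.
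If the code supports every $\CNOT$ gate in constant depth, or if it is linear, we double the exponent of \cite{KZ25}.

\textbf{Additional context:}
Locally decodable codes can be turned into codes with shallow gadgets \cite{Rom06,KZ25}, so any tradeoff of this kind implies a lower bound on their length.
This limits what one can hope to prove without progress on a long-standing problem.
With $q=2^\ell$, the doubled exponent is $2/q$ and the limit is $2/(q-2)$.

\subsection{Technical Overview}

\subsubsection{Our Model}

We use the circuit model of \cite{KZ25}, but allow the code to be any injective map $C:\F^k\to\F^n$.
A gadget acts on $n$ data registers and any number of ancillary registers, each holding one bit.
In each time step, arbitrary one- and two-bit gates are applied to disjoint sets of registers.
A gadget $\wG$ encodes a gate $G$ if $\wG\circ C=C\circ G$.
The gates of interest are
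\[
\CNOT_{i,j}:\ m\mapsto m+m_i\be_j\qquad(i\ne j),
\]
with control $i$ and target $j$.
Our bounds use only the behaviour of gadgets on uncorrupted codewords, so we do not need to fix an error model.

\subsubsection{Our Main Result}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Fix $\ell\ge1$ and let $q=2^\ell$.
Let $C:\F^k\to\F^n$ be a code of distance $d\ge2$, not necessarily linear.
Suppose that for each $i\in[k]$ there are an index $j(i)\ne i$ and a gadget of depth at most $\ell$ that encodes $\CNOT_{i,j(i)}$.
Then the following hold, with constants that depend only on $\ell$.
\begin{enumerate}
\item With no further assumption,
\[
k=O\!\left(\frac{n\log d}{d^{4/(3q)}}\right).
\]
\item If $C$ is linear, or if there is an index $j$ such that $j(i)=j$ for all $i\ne j$, then
\[
k=O\!\left(\frac{n\log d}{d^{2/q}}\right).
\]
\item If $\ell\ge2$ and the gadgets are reversible and restore their ancillas, then the bound in part~1 holds with $q$ replaced by $q'=2^{\lceil\ell/2\rceil}+2^{\lfloor\ell/2\rfloor}$.
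\end{enumerate}
\end{restatable}

We add some remarks on the statement.
\begin{enumerate}
\item Theorem~1 of \cite{KZ25} assumes the same gadgets, requires $C$ to be linear, and concludes that $k=O(n/d^{1/q})$.
Part~1 has a weaker hypothesis and a stronger conclusion.
Under exactly the hypothesis of \cite{KZ25}, part~2 applies.

\item A code that can simulate every $\CNOT$ circuit gate by gate in depth $\ell$ satisfies the second condition of part~2.
Its space overhead, which is at least $n/k$, is therefore $\Omega(d^{2/q}/\log d)$, whether or not it is linear.

\item As in \cite{KZ25}, gadgets act in place.
If the output may be read from a different set of registers, the proofs of parts~1 and~2 apply unchanged with $q=2^\ell+2$.

\item We do not claim that the exponents are optimal.
In particular, we do not know whether $4/(3q)$ can be replaced by $2/q$ in part~1.
Appendix~\ref{app:ldc} shows that an exponent above $2/(q-2)$ in part~1 or~2 would give new lower bounds for locally decodable codes when $\ell\ge3$.
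\end{enumerate}

\textbf{Proof idea:}
For each position $\beta$, consider the check that asks whether the gadget with control $i$ changes that position.
It reads at most $q$ bits.
No check fires if $m_i=0$, and at least $d$ checks fire if $m_i=1$.
We use the checks to compress the message so that any one bit can still be recovered, which is known to require $\Omega(k)$ qubits \cite{Nay99}.

Following Kerenidis and de Wolf \cite{KdW04}, we store each bit of the codeword with amplitude $\sqrt\theta$, at a total cost of about $\theta n$ qubits.
Measuring $N$ checks gives a signal of order $d\theta^{q/2}$ and noise of variance $O(N\theta^{q/2})$.
We can therefore recover $m_i$ when $\theta^{q/2}\gg N/d^2$.
For a linear code we can take $N=d$, because we know which checks to measure.
For a general code $N$ may be as large as $n$, and the noise hides the signal.

The main step is to reduce $N$.
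We show that one classical hint of about $n/L$ bits has the following effect for all $i$ simultaneously: either it reveals $m_i$, or it leaves fewer than $L^q$ checks that could fire.
The reason is that checks which do not fire are constraints on the codeword, and a large system of constraints of width $q$ can be sparsified.
Taking $N=L^q$ and balancing the two costs gives $L\approx1/\theta\approx d^{4/(3q)}$.

When the gates share a target, the same checks fire for every control that equals~$1$.
We can then give those positions a larger amplitude, and we reach the exponent $2/q$ without sparsifying.
For reversible gadgets, we obtain smaller checks by comparing the two halves of the circuit.

\subsection{Related work}

The closest work is \cite{KZ25}, from which we take the model and the idea of reading the control bit by comparing the output of a gadget with its input.
Romashchenko \cite{Rom06} built fault-tolerant circuits from locally decodable codes.
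Rachlin and Savage \cite{RS08} bounded the rate of codes that support component-wise products between blocks.

For binary $q$-query locally decodable codes, the bound of Katz and Trevisan \cite{KT00} was improved to $k=\widetilde O(n^{1-2/q})$ by Kerenidis and de Wolf \cite{KdW04} for even $q$.
The same exponent was later obtained for odd $q$ \cite{AGKM23,BHKL24,JM24}.
To our knowledge it has not been improved for binary codes with $q\ge3$.
These results are formulated for a constant fraction of errors, whereas $d$ may grow arbitrarily slowly here.
Codes with a small number of disjoint recovery sets are studied under the name of availability \cite{TB14}.
Once recovery sets are available, the linear case of part~2 is an adaptation of \cite{KdW04}.
Our main contribution is the treatment of general codes, where the gadgets need not provide recovery sets.

The procedure that produces the hint is that of the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ01}, with geometric thresholds as in Calabro, Impagliazzo and Paturi \cite{CIP06}.
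We supply the clauses in batches while it runs, and we include a full analysis because we need the exact exponent.
Similar procedures appear in the theory of hypergraph containers \cite{CS24}.

\textbf{Quantum setting:}
Guyot and Jaques \cite{GJ25} and Chakraborty and Gottesman \cite{CG26} rule out addressable logical gates built from restricted physical gates.
Lu and Liu \cite{LL26} cut a unitary gadget in half and use the light cones on both sides to constrain its logical action.
Part~3 uses the same device.
Although our proof uses quantum states, Theorem~\ref{thm:main} concerns only classical codes with one codeword per message.

\section{Background \& Notation}

\subsection{Basic Definitions}

A \emph{code} is an injective map $C:\F^k\to\F^n$, and its \emph{distance} $d$ is the least Hamming distance between two distinct codewords.
Thus $k\le n$ and $d\le n$.
For $j\in[k]$, let
\[
\Delta_j(m)=\{\beta\in[n]: C(m)_\beta\ne C(m+\be_j)_\beta\},
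\]
where $\be_j$ is the $j$th standard basis vector.
This set has at least $d$ elements.
If $C$ is linear, it does not depend on $m$.

Logarithms are in base~$2$, and $h$ is the binary entropy function.
We use the standard estimates $h(\theta)\le\theta\log(e/\theta)$ and $\binom nd\le2^{nh(d/n)}$.
We also use that a set of size $M$ has at most $(eM/B)^B$ subsets of size at most $B$, for integers $1\le B\le M$.

\subsection{Locality}

A \emph{check} is a Boolean function of a specified non-empty set of positions, which it is said to \emph{read}.
It \emph{fires} on a word if it takes the value~$1$.

\begin{definition}\label{def:witness}
A code $C$ is a \emph{$(q,r)$ witness code} if, for each $i\in[k]$, there is a collection of checks such that:
\begin{enumerate}
\item each check reads at most $q$ positions, and each position is read by at most $q$ checks;
\item if $m_i=0$, then no check fires on $C(m)$;
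\item if $m_i=1$, then at least $r$ checks fire on $C(m)$.
\end{enumerate}
\end{definition}

The $(q,r)$ local codes of \cite{KZ25} are the special case in which $C$ is linear and the checks for $i$ are $r$ disjoint parities, each equal to $m_i$.
In a witness code there may be up to $qn$ checks for each $i$, and the ones that fire may depend on $m$.
Parts~1 and~3 of Theorem~\ref{thm:main} follow from the next bound, which we prove in Section~\ref{sec:final}.

\begin{theorem}\label{thm:witness}
Fix an even integer $q\ge2$.
Every $(q,r)$ witness code with $r\ge2$ satisfies
\[
k=O\!\left(\frac{n\log r}{r^{4/(3q)}}\right),
\]
where the constant depends only on $q$.
\end{theorem}

\subsection{Gates \& Circuits}

The data registers of a gadget are indexed by $[n]$, and its ancillas start with fixed values.
A gate overwrites the one or two registers on which it acts.
We write $\wG(w)$ for the final content of the data registers on input $w$.
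A gadget is \emph{reversible} if each of its gates is a bijection.
It \emph{restores its ancillas} if they end with their initial values whenever the input is a codeword.

The \emph{influence} $\infl(\beta)$ of a register $\beta$ is obtained by starting from $\{\beta\}$ and going backwards through the time steps, each time adding the registers that share a gate with the current set.
The final value of $\beta$ depends only on the initial values in $\infl(\beta)$.
In a circuit of depth $\ell$, we have $\beta\in\infl(\beta)$ and $|\infl(\beta)|\le2^\ell$.
Running the same process forwards shows that each register lies in at most $2^\ell$ influence sets.

\subsection{Random Access Codes}

We use Nayak's bound in the following form.

\begin{lemma}[\cite{Nay99}]\label{lem:nayak}
Let $\rho_m$, $m\in\F^k$, be finite-dimensional quantum states.
Suppose that for each $i$ there is a measurement that, for every $m$, outputs $m_i$ from $\rho_m$ with probability at least $9/10$.
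Then the von Neumann entropy of $2^{-k}\sum_m\rho_m$ is at least $(1-h(1/10))k\ge k/2$.
\end{lemma}

Indeed, for uniform $m$ and a register $Q$ holding $\rho_m$, this entropy is at least $I(m:Q)\ge\sum_iI(m_i:Q)$.
Each summand is at least $1-h(1/10)$ by the Holevo and Fano inequalities.

\section{Main result}

This section proves Theorem~\ref{thm:main}, which we recall.

\mainthm*

\subsection{Short-Depth Gadgets Yield Witnesses}

\begin{claim}\label{claim:checks}
Let $\wG$ encode $\CNOT_{i,j}$ in depth $\ell$.
For $\beta\in[n]$, let $f_\beta(w)=\wG(w)_\beta+w_\beta$.
These $n$ checks satisfy Definition~\ref{def:witness} for the index $i$, with $q=2^\ell$ and $r=d$.
When $m_i=1$, the check $f_\beta$ fires on $C(m)$ if and only if $\beta\in\Delta_j(m)$.
\end{claim}
\begin{proof}
The check $f_\beta$ reads $\infl(\beta)\cap[n]$, which contains $\beta$.
The bounds on influence give the first property.
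The rest follows because $\wG(C(m))$ equals $C(m)$ when $m_i=0$ and $C(m+\be_j)$ when $m_i=1$.
\end{proof}

\begin{claim}\label{claim:reversible}
Under the assumptions of part~3 of Theorem~\ref{thm:main}, $C$ is a $(q',d/2^{\lfloor\ell/2\rfloor})$ witness code.
\end{claim}
\begin{proof}
Fix $i$.
View its gadget as a permutation $P_2\circ P_1$ of the contents of all registers, where $P_1$ has depth at most $\lceil\ell/2\rceil$ and $P_2$ has depth at most $\lfloor\ell/2\rfloor$.
The inverse of $P_2$ has the same depth as $P_2$.
Let $\bar w$ be the word $w$ followed by the initial values of the ancillas.
For each register $\beta$, take the check
\[
w\mapsto P_1(\bar w)_\beta+P_2^{-1}(\bar w)_\beta .
\]
It reads at most $q'$ positions, and each position is read by at most $q'$ checks.

Let $w=C(m)$.
If $m_i=0$, then $P_2(P_1(\bar w))=\bar w$, so no check fires.
If $m_i=1$, then $P_2$ maps $P_1(\bar w)$ and $P_2^{-1}(\bar w)$ to strings at distance at least $d$.
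Each input of $P_2$ affects at most $2^{\lfloor\ell/2\rfloor}$ outputs, so at least $d/2^{\lfloor\ell/2\rfloor}$ checks fire.
Finally, a check that reads no data register is constant.
It does not fire on $C(0)$, so we may discard it.
\end{proof}

\subsection{From Checks to Matchings}\label{sec:matchings}

Let $C$ be a $(q,r)$ witness code with $q$ even.
We replace its checks by disjoint sets.
Put
\[
V=[q]\times[n]\times\F\times[q2^q],\qquad v=|V|=2q^22^qn,
\]
and represent the message $m$ by the set
\[
S(m)=\{(s,\alpha,c,u)\in V: C(m)_\alpha=c\}.
\]

Fix $i$.
For each of its checks, list the positions that it reads as $\alpha_1,\dots,\alpha_q$, with repetitions if necessary.
For the check $f_\beta$ of Claim~\ref{claim:checks}, take $\alpha_1=\beta$.
For each assignment $\tau$ to these positions that makes the check fire, form the \emph{term}
\[
A=\{(s,\alpha_s,\tau(\alpha_s),u_s):s\in[q]\}.
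\]
Each position takes part in at most $q2^q$ terms, so we can choose the labels $u_s$ to make the terms pairwise disjoint.
Let $H_i$ be the resulting family of $q$-sets.

A check gives at most $2^q$ terms.
Exactly one of them lies in $S(m)$ if the check fires on $C(m)$, and none does otherwise.
Hence $S(m)$ contains no term of $H_i$ when $m_i=0$, and at least $r$ terms when $m_i=1$.
We split each term as $A=A'\sqcup A''$, where $A'$ consists of the elements with $s\le q/2$.

\subsection{A Short Hint Removes Most Terms}

Given $S\subseteq V$, we call an index $i$ \emph{silent} if no term of $H_i$ is contained in $S$.
Given a family $\cF$ of subsets of $V$, we call a set \emph{live} if it contains no member of $\cF$.

\begin{restatable}{lemma}{hintlemma}\label{lem:hint}
Let $|V|=v$, and let $H_1,\dots,H_k$ each be a family of pairwise disjoint $q$-subsets of $V$, where $k\le v$.
Let $1\le L\le v$ be an integer and put $B=\lceil3^qv/L\rceil$.
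One can assign to each $S\subseteq V$ a family $\cF(S)$ of subsets of $V$ such that:
\begin{enumerate}
\item no member of $\cF(S)$ is contained in $S$;
\item if $i$ is silent for $S$, then fewer than $L^q$ terms of $H_i$ are live with respect to $\cF(S)$;
\item $\cF(S)$ takes at most $(eL^q)^{2B}$ values as $S$ varies.
\end{enumerate}
\end{restatable}

The proof is given in Section~\ref{sec:hintproof}.
The family $\cF(S(m))$ will serve as the hint.
Its length does not depend on the number of terms, which can be of order $kn$.

\subsection{Few Terms Imply Low Rate}

We now construct the random access code.
For a function $p:V\to[0,1/2]$ and a set $X\subseteq V$, write $p(X)=\prod_{x\in X}p(x)$.
We keep the notation of Section~\ref{sec:matchings}.

\begin{lemma}\label{lem:decode}
Let $0<\theta\le1/2$.
Suppose that each message $m$ is assigned a hint, from a set of at most $2^b$ values, and a function $p_m:V\to[0,1/2]$ with $\sum_xp_m(x)\le\theta v$.
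Suppose that for each $i$ and each hint, either all messages with that hint have the same bit $m_i$, or there are $H\subseteq H_i$ and $\sigma>0$ such that every message with that hint satisfies
\begin{align}
\sum_{A\in H}\sqrt{p_m(A)}\ &\begin{cases}=0&\text{if }m_i=0,\\ \ge\sigma&\text{if }m_i=1,\end{cases}\label{eq:signal}\\
\sum_{A\in H}\bigl(p_m(A')+p_m(A'')\bigr)&\le\frac{\sigma^2}{10\cdot2^q}.\label{eq:noise}
\end{align}
Then $k\le2b+2v\,h(\theta)$.
\end{lemma}
\begin{proof}
Encode $m$ by its hint, stored in a classical register, together with the product state
\[
\bigotimes_{x\in V}\Bigl(\sqrt{1-p_m(x)}\,|0\rangle+\sqrt{p_m(x)}\,|1\rangle\Bigr).
\]
Let $\bar p(x)$ be the average of $p_m(x)$ over all $m$.
The entropy of a qubit is at most the entropy of its diagonal.
By subadditivity and the concavity of $h$, the average state has entropy at most
\[
b+\sum_xh(\bar p(x))\le b+v\,h(\theta).
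\]
By Lemma~\ref{lem:nayak}, it suffices to recover any given bit $m_i$ with probability $9/10$.

Read the hint.
If it determines $m_i$, we are done.
Otherwise, for each $A\in H$, measure the observable
\[
O_A=|1_{A'}0_{A''}\rangle\langle0_{A'}1_{A''}|+|0_{A'}1_{A''}\rangle\langle1_{A'}0_{A''}|
\]
on the qubits of $A$.
Here $|1_{A'}0_{A''}\rangle$ is the basis state with ones on $A'$ and zeros on $A''$.
The operator $O_A^2$ projects onto the two basis states that appear in $O_A$.
Thus
\[
\langle O_A\rangle=2\prod_{x\in A}\sqrt{p_m(x)(1-p_m(x))},\qquad
\langle O_A^2\rangle\le p_m(A')+p_m(A'').
\]
Since $p_m(x)\le1/2$, the first quantity lies between $2^{1-q/2}\sqrt{p_m(A)}$ and $2\sqrt{p_m(A)}$.

The terms are disjoint and the state is a product, so the outcomes are independent.
Let $Z$ be their sum and put $z=2^{-q/2}\sigma$.
By \eqref{eq:signal}, the mean of $Z$ is $0$ if $m_i=0$ and at least $2z$ if $m_i=1$.
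By \eqref{eq:noise}, its variance is at most $z^2/10$.
We output~$1$ if $Z\ge z$ and $0$ otherwise.
Chebyshev's inequality bounds the error probability by $1/10$.
\end{proof}

\begin{corollary}\label{cor:decode}
Suppose that each message is assigned a hint from a set of at most $2^b$ values.
Suppose that for each $i$ and each hint, either the hint determines $m_i$, or there is a family $H\subseteq H_i$ of at most $N$ terms with the following property: at least $r$ terms of $H$ lie in $S(m)$ whenever $m$ has that hint and $m_i=1$.
If $0<\theta\le1/2$ and
\begin{equation}\label{eq:theta}
\theta^{q/2}\ge\frac{20\cdot2^qN}{r^2},
\end{equation}
then $k\le2b+2v\,h(\theta)$.
\end{corollary}
\begin{proof}
Let $p_m$ equal $\theta$ on $S(m)$ and $0$ elsewhere.
Then \eqref{eq:signal} holds with $\sigma=r\theta^{q/2}$.
The left side of \eqref{eq:noise} is at most $2N\theta^{q/2}$, so \eqref{eq:noise} follows from \eqref{eq:theta}.
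\end{proof}

\subsection{Proof of Lemma~\ref{lem:hint}}\label{sec:hintproof}

\hintlemma*

\begin{proof}
Fix an order on the subsets of $V$, independent of $S$.
We build $\cF$ in steps, starting from the empty family and never removing a member.
A member of $\cF$ is \emph{active} if no other member is contained in it.
For a non-empty set $T$ and $|T|<t\le q$, let $\deg_t(T)$ be the number of active $t$-sets that contain $T$.
The pair $(T,t)$ is \emph{heavy} if $\deg_t(T)\ge L^{t-|T|}$.

\textbf{The procedure.}
If there is a heavy pair, choose $(T,t)$ with $t$ as small as possible and, subject to this, $|T|$ as large as possible.
Break ties using the fixed order.
Then perform one of the following steps.
\begin{enumerate}
\item[(a)] If $T\not\subseteq S$, add $T$ to $\cF$.
\item[(b)] If $T\subseteq S$, take the first $L^{t-|T|}$ active $t$-sets $X$ that contain $T$, and add the sets $X\setminus T$ to $\cF$.
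\end{enumerate}
If there is no heavy pair, perform the following step.
\begin{enumerate}
\item[(c)] Take the smallest silent $i$ for which $H_i$ has at least $L^q$ live terms, and add the first $L^q$ of them to $\cF$.
\end{enumerate}
The procedure stops when there is no heavy pair and no such $i$.

By induction, no added set is contained in $S$.
For step~(b), this holds because $X\not\subseteq S$ and $T\subseteq S$.
Every added set is live at the start of its step: in steps~(a) and~(b), it is a proper subset of an active set.
The sets added in one step are distinct and have the same size, so they all become active.
In particular, no set is added twice, and the procedure stops.
Its final family $\cF(S)$ has properties~1 and~2.

\textbf{Degrees stay bounded.}
We claim that at all times
\begin{equation}\label{eq:deg}
\deg_u(U)\le2L^{u-|U|}\qquad\text{whenever }1\le|U|<u\le q.
\end{equation}
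An inactive member never becomes active again, so $\deg_u(U)$ can increase only in a step that adds $u$-sets.
At the start of such a step, $(U,u)$ is not heavy.
This is clear for step~(c), and for steps~(a) and~(b) it follows from $u<t$ and the minimality of $t$.
It therefore suffices to show that the step adds at most $L^{u-|U|}$ sets containing $U$.

Step~(a) adds one set.
Step~(c) adds disjoint sets, at most one of which contains $U$.
In step~(b) we have $u=t-|T|$, and an added set can contain $U$ only if $U\cap T=\emptyset$.
In that case $|T|<|T\cup U|<t$, so $(T\cup U,t)$ is not heavy, by the maximality of $|T|$.
The number of added sets containing $U$ is then at most $\deg_t(T\cup U)<L^{u-|U|}$.
This proves \eqref{eq:deg}.

\textbf{Few sets are added.}
Let $a_t$ be the total number of $t$-sets added.
At the end, at most $2vL^{t-1}$ of them are active.
This is trivial for $t=1$, and for $t\ge2$ it follows by applying \eqref{eq:deg} to singletons.
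Every other $t$-set became inactive when one of its proper subsets was added.
By \eqref{eq:deg}, adding a $u$-set with $u<t$ makes at most $2L^{t-u}$ sets of size $t$ inactive.
Hence
\[
a_t\le2vL^{t-1}+2\sum_{u<t}a_uL^{t-u}.
\]
Put $W_t=v/L+\sum_{u\le t}a_u/L^u$.
The last inequality reads $a_t/L^t\le2W_{t-1}$, so $W_t\le3W_{t-1}$.
Since $W_0=v/L$, we obtain
\begin{equation}\label{eq:weight}
\sum_{t=1}^q\frac{a_t}{L^t}\le\frac{3^qv}{L}\le B.
\end{equation}
A step of type~(b) or~(c) adds $L^u$ sets of some size $u$, and so contributes exactly~$1$ to this sum.
There are therefore at most $B$ such steps.
By \eqref{eq:weight}, the total number of steps is at most $\sum_ta_t\le L^qB$.

\textbf{The run has a short description.}
Let $Y\subseteq[L^qB]$ be the set of times at which step~(b) is performed, and let $I\subseteq[k]$ be the set of indices used in step~(c).
Both sets have at most $B$ elements.
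We can replay the procedure from $(Y,I)$ without knowing $S$.
When there is a heavy pair, $Y$ tells us whether to perform~(a) or~(b).
When there is none, we take the smallest index in $I$ with at least $L^q$ live terms, and we stop if there is no such index.
This agrees with the original run, because every index in $I$ is silent and every index chosen by that run is in $I$.

Since $k\le v\le L^qB$, each of $Y$ and $I$ has at most $(eL^q)^B$ possible values.
This proves property~3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

We first combine Lemma~\ref{lem:hint} with Corollary~\ref{cor:decode}.
Throughout, $v=O(n)$.

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Put
\[
L=\lceil r^{4/(3q)}\rceil,\qquad \theta=320\,r^{-4/(3q)}.
\]
If $\theta>1/2$, then $r$ is bounded in terms of $q$, and the result follows from $k\le n$.
Assume that $\theta\le1/2$.
There are at most $qn$ checks for each index, so $r\le qn$ and hence $L\le v$.
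Also $k\le n\le v$.
We may thus apply Lemma~\ref{lem:hint} and give $m$ the hint $\cF(S(m))$.
Its length is
\[
b=2B\log(eL^q)=O\!\left(\frac{n\log r}{r^{4/(3q)}}\right).
\]

Fix $i$ and a hint $\cF$, and let $H$ consist of the terms of $H_i$ that are live with respect to $\cF$.
If $|H|\ge L^q$, then property~2 shows that $i$ is not silent for any message with this hint.
All such messages have $m_i=1$.
Otherwise $|H|<L^q$.
By property~1, every term contained in $S(m)$ is live, so $H$ has at least $r$ terms in $S(m)$ whenever $m$ has this hint and $m_i=1$.

Corollary~\ref{cor:decode} therefore applies with $N=L^q$, once we check \eqref{eq:theta}.
Using $L\le2r^{4/(3q)}$, we have
\[
\frac{20\cdot2^qL^q}{r^2}\le20\cdot4^q\,r^{-2/3}\le320^{q/2}\,r^{-2/3}=\theta^{q/2}.
\]
We conclude that $k\le2b+2v\,h(\theta)=O(n\,r^{-4/(3q)}\log r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
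Part~1 follows from Claim~\ref{claim:checks} and Theorem~\ref{thm:witness}.
Part~3 follows from Claim~\ref{claim:reversible} and Theorem~\ref{thm:witness}, since $q'$ is even for $\ell\ge2$.
If $d/2^{\lfloor\ell/2\rfloor}<2$, we use $k\le n$ instead.

For part~2, use the checks $f_\beta$ of Claim~\ref{claim:checks} and put $\theta=320\,d^{-2/q}$.
Then
\begin{equation}\label{eq:theta2}
\theta^{q/2}\ge\frac{20\cdot4^q}{d},
\end{equation}
which is \eqref{eq:theta} for $N=2^qd$ and $r=d$.
As before, we may assume that $\theta\le1/4$.

\textbf{Linear codes.}
The set $\Delta_{j(i)}(m)$ does not depend on $m$.
For each $i$, choose $d$ of its elements $\beta$ and let $H$ consist of the terms of the corresponding checks $f_\beta$.
Corollary~\ref{cor:decode}, with no hint, gives $k\le2v\,h(\theta)$.

\textbf{A common target.}
Let $D(m)$ consist of the first $d$ elements of $\Delta_j(m)$.
For every $i\ne j$ with $m_i=1$, the checks $f_\beta$ with $\beta\in D(m)$ all fire.

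Suppose first that $d\le2\theta n$.
Give $m$ the hint $(m_j,D(m))$, of length $b\le1+n\,h(2\theta)$.
For $i\ne j$, let $H$ consist of the terms of the checks indexed by $D(m)$.
Corollary~\ref{cor:decode} gives $k\le2b+2v\,h(\theta)$.

Now suppose that $d>2\theta n$, and put $\theta_1=\theta n/d<1/2$.
The hint is the single bit $m_j$.
For $x=(s,\alpha,c,u)$, define
\[
p_m(x)=\begin{cases}
\theta_1&\text{if }x\in S(m),\ s=1\text{ and }\alpha\in D(m),\\
\theta&\text{if }x\in S(m)\text{ and }s\ge2,\\
0&\text{otherwise.}
\end{cases}
\]
Each value of $s$ contributes $q2^q\theta n$ to $\sum_xp_m(x)$, so this sum is at most $\theta v$.
For $i\ne j$, take $H=H_i$, which has at most $2^qn$ terms.

If $m_i=0$, then no term lies in $S(m)$, so every $p_m(A)$ is zero.
If $m_i=1$, then each $\beta\in D(m)$ gives a term with $p_m(A)=\theta_1\theta^{q-1}$, because $f_\beta$ lists $\beta$ first.
Thus \eqref{eq:signal} holds with
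\[
\sigma^2=d^2\theta_1\theta^{q-1}=dn\theta^q.
\]
Next, $p_m(A')$ can be non-zero only for the terms of checks indexed by $D(m)$, and there are at most $2^qd$ of these.
The left side of \eqref{eq:noise} is therefore at most
\[
2^qd\,\theta_1\theta^{q/2-1}+2^qn\,\theta^{q/2}=2^{q+1}n\,\theta^{q/2}.
\]
By \eqref{eq:theta2}, this is at most $\sigma^2/(10\cdot2^q)$.
Lemma~\ref{lem:decode} gives $k\le2+2v\,h(\theta)$.

Since $d\le n$, we have $\theta n\ge1$.
In every case, therefore, $k=O(\theta n\log(e/\theta))=O(n\,d^{-2/q}\log d)$.
\end{proof}

\appendix
\section{Gadgets from locally decodable codes}\label{app:ldc}

Constant-depth gadgets can be built from local codes \cite[Appendix~A]{KZ25}.
We give a version that keeps exact track of the depth, in order to see how much room Theorem~\ref{thm:main} leaves.

\begin{claim}\label{claim:converse}
Let $\ell\ge2$ and $q=2^\ell$.
Let $C_0:\F^k\to\F^n$ be a linear code in which each message bit is the parity of each of $r$ disjoint sets of at most $q-2$ positions.
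Then there is a linear code of length $2n+2r$, dimension $k+2$ and distance $r$ that satisfies the hypothesis of Theorem~\ref{thm:main} in depth $\ell$, with a common target.
\end{claim}
\begin{proof}
Encode $(m,y,z)\in\F^k\times\F\times\F$ by two copies of $C_0(m)$, followed by $r$ copies of $y$ and $r$ copies of $z$.
A non-zero word of $C_0$ has a one in each of $r$ disjoint sets, so the new code has distance $r$.
The $\CNOT$ gates from $z$ to $y$ and from $y$ to $z$ have depth one.

We now add $m_i$ to $y$.
For each $t\in[r]$, arrange $q$ registers in slots $0,\dots,q-1$.
Slot~$0$ holds the $t$th copy of $y$, and slot $q/2$ holds an ancilla set to zero.
The other slots hold the $t$th recovery set of $m_i$, taken in the second copy of $C_0(m)$ and padded with zero ancillas.
These $r$ groups of registers are disjoint.

In time step $s\in[\ell]$, add slot $u+2^{s-1}$ to slot $u$ for every multiple $u$ of $2^s$ with $0\le u<q$.
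At the end, slot~$0$ holds $y+m_i$.
The last time step uses only slots $0$ and $q/2$.
During that step we can therefore restore the second copy of $C_0(m)$ by overwriting it with the first.
\end{proof}

Binary linear $(q-2)$-query locally decodable codes satisfy the hypothesis of Claim~\ref{claim:converse} with $r=\Omega(n)$ \cite{KT00}.
A bound $k=O(n/d^\gamma)$ in part~1 or~2 of Theorem~\ref{thm:main} would thus give $k=O(n^{1-\gamma})$ for these codes.
For $\ell\ge3$ and $\gamma>2/(q-2)$, this would be a polynomial improvement on \cite{KdW04}.
The exponent $2/q$ of part~2 is within a factor $1-2^{1-\ell}$ of this threshold.

\end{document}
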